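# Nested Transformed Density Rejection for Densities that Solve Linear Differential Equations

Claude

*Autonomous unpublished manuscript*

Hat functions are constructed for all univariate densities that solve a linear differential equation of order $r$ with *tame* coefficients. Tame functions include all those built from arithmetic operations, real exponentials, logarithms and antiderivatives. The density need not be normalized. It may oscillate and may have super heavy poles and tails. For every $\varepsilon>0$ the rejection constant is at most $\lceil r/2\rceil+\varepsilon$. The number of pieces of the hat and the cost of sampling from it are bounded in terms of $r$, $\varepsilon$ and the size of the formulas for the coefficients, whatever the values of their real parameters. For such hats the constant $\lceil r/2\rceil$ is best possible, even among monotone densities with a pole. The setup uses a bounded number of density evaluations, root searches, limits and quadratures, which are assumed to be exact.

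Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

General Terms: Algorithms, Theory

Additional Key Words and Phrases: universal method, transformed density rejection, unbounded densities, oscillating densities, Pfaffian functions, uniformly fast generators

## 1. INTRODUCTION

An automatic generator should relieve the user of finding a hat function for each new distribution [Hörmann et al. 2004]. Ideally it also gives the guarantee expected of a good special generator: the rejection constant and the size of the tables stay bounded over the whole parameter range. Such guarantees are known under shape conditions. The standard cases are log-concave densities [Devroye 1984; 2026] and the $T_c$-concave densities of transformed density rejection (TDR) for fixed $c>-1$ [Hörmann 1995]. Inflection points can be admitted if the user helps to locate them [Evans and Swartz 1998; Botts et al. 2013].

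Hörmann et al. [2007] extended TDR to monotone densities with a pole, and their work shows where shape conditions stop being useful. Their performance bound tends to infinity as the local concavity approaches $-1$, and their setup does not terminate for a pole or tail like $1/(x\log^2x)$. Additional evaluations cannot cure this in general. An unnormalized decreasing density can hide any amount of mass to the left of the smallest point evaluated. Uniform bounds are therefore often proved one family at a time, as for the generalized inverse Gaussian [Devroye 2014], the Pearson IV [Devroye and Hill 2025] and the squared Hermite densities [Devroye and Hamdan 2023].

In this paper the shape condition is replaced by something these families share: the density solves a linear differential equation with simple coefficients. We allow all *tame* coefficients, a class of Pfaffian type defined in Section 2. Our main result (Theorems 9 and 10) is that for equations of order $r$ the best rejection constant that can be guaranteed with tame hats of bounded size is $\lceil r/2\rceil$, up to an arbitrary $\varepsilon>0$. It is reached by TDR hats with $c=-1/2$, applied after finitely many shifted logarithms. The size of the hat depends only on $r$, $\varepsilon$ and the size of the formulas. In particular, every family given by a real exp-log formula has hats of bounded size with rejection constant at most $1+\varepsilon$. For squared Hermite, Laguerre, Jacobi and Bessel densities the bound is $2+\varepsilon$, for all degrees and parameters.

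Several tools are borrowed. The finiteness of zeros is due to Khovanskii [1991]. Nested shifted logarithms are the coordinates of the preparation theorem of Lion and Rolin [1997], made effective by Binyamini et al. [2026]. That theorem describes the form of a function but does not itself bound the area below a hat. Our termination argument is a quantitative version of the bound on the rank of a Hardy field [Rosenlicht 1983]. Alternately rescaling and splitting an equation is classical [Wasow 1965], and there is a large literature on approximations near turning points (e.g., Olver [1974], Bremer [2022], Dunster [2025]). What we need, and prove, is an approximation on a bounded number of intervals with no hypothesis on turning points or singularities. The constant $\lceil r/2\rceil$ comes from the packing argument of Kolountzakis and Révész [2006] for Turán's extremal problem.

Section 2 introduces the densities and the hats. Section 3 develops the construction and proves the performance bounds. Section 4 gives the algorithm, examples and limitations.

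## 2. TAME FUNCTIONS AND NESTED HATS

### 2.1 Tame Functions

A semialgebraic set has *size* at most $m$ if it is a Boolean combination of at most $m$ polynomial inequalities of degree at most $m$. The real coefficients are arbitrary. Projections and cylindrical decompositions have size bounded in terms of $m$ and the dimension [Bochnak et al. 1998, Chap. 2]. A *Nash function* is a real analytic function on an open set whose graph is semialgebraic.

A *chain* of length $q$ on an open interval is a map $\varphi=(\varphi_0,\dots,\varphi_q)$ with
$$\varphi_0(x)=x,\qquad \varphi_j'=G_j(\varphi_0,\dots,\varphi_j)\quad(1\le j\le q),$$
where the $G_j$ are Nash functions. A function $G\circ\varphi$ with $G$ Nash is called *tame*. Its *complexity* is at most $m$ if $q\le m$ and the graphs of $G$ and the $G_j$ have size at most $m$. For *piecewise tame* functions we also allow up to $m$ exceptional points. Complex and vector valued functions are treated componentwise.

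Tame functions are analytic. They are closed under differentiation and Nash operations, neither of which lengthens the chain. By extending or concatenating chains we see that they are also closed under antiderivatives, real exponentials, logarithms, $\arctan$ and composition, wherever these are defined. The complexity of the result is bounded in terms of the complexities of the arguments. Real constants never affect these bounds.

We write $A_f=\int f$ and consider the following densities.

CONDITION 1. *The function $f\ge0$ satisfies $0<A_f<\infty$ and vanishes outside at most $m$ disjoint open intervals. On each of them it solves an equation*
$$f^{(k)}+a_1f^{(k-1)}+\dots+a_kf=0,\qquad 1\le k\le r,$$
*whose coefficients are real tame functions of complexity at most $m$.*

The intervals may be unbounded, and the coefficients may be singular at their ends.

Throughout, *bounded* means bounded in terms of the orders, complexities, tolerances and numerical bounds in the statement at hand. The letter $C$ denotes such a bound, and $u\asymp w$ means $w/C\le u\le Cw$. All tame functions that we construct have bounded complexity. To *cut* an interval is to remove boundedly many points. Values at these points are ignored.

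The following form of Khovanskii's theorem justifies our cuts.

LEMMA 1. *The preimage of a semialgebraic set of bounded size under a chain of bounded complexity consists of boundedly many points and intervals. In particular, a tame function vanishes identically or has boundedly many zeros.*

PROOF. We use induction on $q$, the case $q=0$ being clear. It suffices to bound the number of zeros of $P\circ\varphi\not\equiv0$ for a polynomial $P$. Put $\psi=(\varphi_0,\dots,\varphi_{q-1})$. By cylindrical decomposition and induction, we can cut so that the real roots of $P(\psi,\cdot)$ are continuous functions $\xi_i(\psi)$ of constant multiplicity, with $\xi_i$ semialgebraic. Each is a simple root of a derivative of $P$. Hence $(\xi_i\circ\psi)'$ exists and is a semialgebraic function of $\psi$.

Cut again so that $G_q(\psi,\xi_i(\psi))-(\xi_i\circ\psi)'$ is undefined throughout or has constant sign. If it is undefined, $\varphi_q-\xi_i\circ\psi$ has no zero. If the sign is not zero, this difference crosses zero in only one direction and so has at most one zero. If the sign is zero, both functions solve the same differential equation, so they agree everywhere or nowhere. □

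A *coordinate* on an interval $J$ is a tame function $t$ with $t'\ne0$. We write $D=d/dt$. Lengths and integrals refer to the current coordinate, and $\operatorname{dist}$ is the distance to the nearest end of the current interval. After one cut this distance is finite. The next estimate is familiar from the work of Yomdin [1987].

LEMMA 2. *Let $u$ be tame with $|u|\le B$, let $K\in\mathbb N$ and $T\ge1$. Then $J$ can be cut into intervals each of which has length at most $2T$ or satisfies*
$$|D^ku|\le C_KB\,(T+\operatorname{dist})^{-k},\qquad 1\le k\le K .$$
*The bound on the number of intervals does not depend on $T$.*

PROOF. We may assume that $u$ is real. Cut so that $Du,\dots,D^{K+1}u$ have constant signs. Then $|D^ku|$ is monotone, and integration on one side of $t$ gives
$$\tfrac12\operatorname{dist}(t)\,|D^ku(t)|\le2\sup_{|t_1-t|\le \operatorname{dist}(t)/2}|D^{k-1}u(t_1)|.$$
By induction $|D^ku|\le C_KB\operatorname{dist}^{-k}$. Now cut off a piece of length $T$ at each finite end of every interval longer than $2T$. □

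### 2.2 Nested Hats

A *nested coordinate* of depth $n$ is a function $\tau=\tau_n$ given by
$$\tau_0=x,\qquad \tau_{k+1}=\log|\tau_k-c_k|,\tag{1}$$
where the $c_k$ are constants and no $\tau_k-c_k$ vanishes on the interval. A *nested hat* for $f$ is an integrable function $h\ge f$ that consists of finitely many pieces
$$h(x)=\frac{|\tau'(x)|}{(\alpha+\beta\,\tau(x))^2}\tag{2}$$
and vanishes elsewhere. Each piece has its own $\tau$, $\alpha$ and $\beta$. In the coordinate $\tau$, (2) is the usual TDR hat for $c=-1/2$. It is sampled by inversion with $n$ exponentials. The rejection constant is $A_h/A_f$.

## 3. NESTED TRANSFORMED DENSITY REJECTION

### 3.1 The Main Idea

Let $g$ be a decreasing density in a coordinate $t$. Its natural unit of length is $y=-g/Dg$, and its local concavity is
$$\mathrm{lc}_g=1-\frac{g\,D^2g}{(Dg)^2}=-Dy .$$
In the coordinate $s$ with $ds=dt/y$ the density becomes $\tilde g=yg$, and
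$$\frac{d\log\tilde g}{ds}=-(1+\mathrm{lc}_g).\tag{3}$$
So $\tilde g$ changes exponentially, and is easy to dominate, unless $\mathrm{lc}_g$ is close to $-1$. In that critical case we repeat the step. The next lemma shows that the number of repetitions is limited by the length of the chain, regardless of the parameters.

LEMMA 3. *Let $y_0,\dots,y_{q+1}$ be positive tame functions on $J$ of complexity at most $m$, all built on one chain of length $q$. Let $t_0,\dots,t_{q+2}$ be coordinates with $|dt_{k+1}/dt_k|=1/y_k$. For $0<c\le1$ there is a $\delta=\delta(m,c)\in(0,1/4]$ such that the inequalities*
$$c\le|dy_k/dt_k|\le2\quad(k\ge0),\qquad y_k\ge1/\delta\quad(k\ge1)$$
*imply that the $t_{q+2}$-length of $J$ is at most $C(m,c)$.*

PROOF. The vector $(y_0,\dots,y_{q+1})$ lies in a semialgebraic subset of $\mathbb R^{q+2}$ of bounded size and dimension at most $q+1$. Hence it satisfies a nontrivial polynomial relation of degree at most some $e=e(m)$. Put $\delta=c/(8e)$. We have
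$$\left|\frac{d\log y_k}{dt_{q+2}}\right|=y_{k+1}\cdots y_{q+1}\left|\frac{dy_k}{dt_k}\right|.$$
Let $Q$ be the modulus of the quotient of two different terms of the relation, and let $k$ be the first index at which their exponents differ. Then
$$\left|\frac{d\log Q}{dt_{q+2}}\right|\ge y_{k+1}\cdots y_{q+1}\bigl(c-2e(\delta+\delta^2+\cdots)\bigr)\ge \frac c2 .$$
Let $M$ be the number of terms. They sum to zero, so at each point the two largest have a quotient $Q\in[1/M,M]$. For each pair of terms this happens on a set of length at most $4\log M/c$. □

### 3.2 Tame Densities

THEOREM 4. *Let $f\ge0$ be integrable and piecewise tame of complexity at most $m$, and let $0<\varepsilon\le1$. Then $f$ has a nested hat with at most $C(m)/\varepsilon$ pieces, depth at most $m+2$, and $A_h\le(1+\varepsilon)A_f$.*

PROOF. After cutting, we may assume that $f$ is positive and tame with a chain of length $q\le m$. We first construct a hat with bounded rejection constant.

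Say that a coordinate $t$ has *level* $k$ if $|dt/d\tau|\asymp1$ for a nested coordinate $\tau$ of depth $k$. Suppose that this holds and that $w>0$ satisfies $1/2\le|Dw|\le2$. The end at which $w$ is smaller is finite in $t$ and in $\tau$. With the limits $w_*,\tau_*$ at that end,
$$w\asymp w_*+|\tau-\tau_*|=|\tau-c_k|$$
for a suitable $c_k$. Hence $ds=dt/w$ defines a coordinate of level $k+1$.

Let $g=f\,|dx/dt|$ for a coordinate $t$ of level $k$. Call an interval *simple* if, after a shift or reflection of $t$, it is $(0,b)$ with $b\le\infty$ and there are $\gamma,\ell>0$ with
$$g\le C\gamma(1+t/\ell)^{-2}\ \text{ on }(0,b),\qquad g\ge\gamma/C\ \text{ on }(0,\min(b,\ell)).$$
Let $\tau_*$ be the limit of $\tau$ at $t=0$. Then a bounded multiple of $\gamma|\tau'|(1+|\tau-\tau_*|/\ell)^{-2}$ is a hat of the form (2). Its area is at most $C\gamma\min(b,\ell)\le C\int g$.

Note that an interval on which $1/C\le|D\log g|\le3$ is simple with $\ell=1$. Indeed, integrability forces the end with the larger values of $g$ to be finite.

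We proceed in rounds, starting with $t_0=x$. Intervals on which $g$ is constant are simple with $\ell=b$. Otherwise we cut and reflect so that $Dg<0$, put $y=-g/Dg$, and cut into intervals of three types.

(a) $|Dy|\le1/2$. The left end is finite, say $t=0$. The limit $\ell=y(0+)$ is positive, since $y\le t/2$ would give $g\ge\text{const}\cdot t^{-2}$ near $0$. Let $\gamma=g(0+)$. Integrating $D\log g=-1/y$ with $|y-\ell|\le t/2$ gives $g\le\gamma(1+t/2\ell)^{-2}$, and $g\ge\gamma\,\mathrm e^{-2}$ for $t\le\ell$. The interval is simple.

(b) $|Dy|\ge2$. Then $y\ge2|t-t_*|$ for a finite end $t_*$. The coordinate $\log|t-t_*|$ has the next level. In it the logarithmic derivative of the density is $1+(t-t_*)Dg/g\in[1/2,3/2]$. The interval is simple.

(c) $1/2\le|Dy|\le2$. Pass to $ds=dt/y$ and cut according to the size of $|1+\mathrm{lc}_g|$. By (3), the parts where it is at least $\delta$ are simple. The other parts enter the next round, whose unit of length is then at least $1/\delta$.

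The successive units $y_0,\dots,y_{q+1}$ arise from $f$ by differentiation and arithmetic. They are built on its chain, and their complexity does not depend on $\delta$. So we can take $\delta$ from Lemma 3 with $c=1/2$. An interval that survives $q+2$ rounds has bounded length and $|D\log g|\le\delta$. It is simple with $\ell=b$.

We now have a nested hat $h_0$ of depth at most $q+2$, with boundedly many pieces and $A_{h_0}\le C_0A_f$. By Lemma 1, $f/h_0\in(0,1]$ has boundedly many monotone pieces. Round it up to the next multiple of $\varepsilon/C_0$ and multiply by $h_0$. The result $h$ has at most $C/\varepsilon$ pieces and satisfies $f\le h\le f+\varepsilon h_0/C_0$. □

### 3.3 Selecting the Unit of Length

Solutions of higher order equations can oscillate, so they are not tame of bounded complexity. Our aim is to dominate them by a piecewise tame function and then apply Theorem 4. To do so we carry out the iteration on the equation.

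Consider
$$L=D^r+a_1D^{r-1}+\dots+a_r,\qquad \mu=\max_k|a_k|^{1/k},\qquad d=1+\operatorname{dist},$$
with complex tame coefficients on an interval $J$ that has a finite end. We call $L$ *centered* if $a_1$ is real. For $g\in C^r(J)$ put $v=(g,Dg,\dots,D^{r-1}g)$. The norm of a vector is the sum of the moduli of its entries.

Choose a cap $w=2\operatorname{dist}$ or, if $|J|\ge1$, $w=2d$. The unit of length is
$$y(t)=\inf_{t_1\in J}\bigl(\min(w,1/\mu)(t_1)+2|t-t_1|\bigr).\tag{4}$$
It is positive and 2-Lipschitz, with $y\le w$ and $y\mu\le1$. Define
$$ds=dt/y,\quad \tilde D=yD,\quad \tilde g=yg,\quad \tilde L=y^{r+1}Ly^{-1},\quad z_k=y^{k+1}D^kg,$$
and $z=(z_0,\dots,z_{r-1})$. A tilde marks quantities that belong to $s$, $\tilde L$ and $\tilde g$.

LEMMA 5. *Let $L$ be centered. There are constants $C_r$ and $0<c_r\le1$, depending only on $r$, such that*
$$\int_J|z|\,ds\le C_r\int_J\bigl(|g|+y^r|Lg|\bigr)dt.\tag{5}$$
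*Moreover, $J$ can be cut into intervals on which $y$ is tame and*
$$\tilde Dz=Mz+(0,\dots,0,y^{r+1}Lg),\qquad\|M\|\le C_r.$$
*Each of them has $s$-length at most $C_r$ or has the following two properties.*

(i) *$\tilde L$ is monic in $\tilde D$ and centered, with coefficients bounded by $C_r$. Also $z=Q\tilde v$ for a tame matrix $Q$ with $\|Q\|,\|Q^{-1}\|\le C_r$.*

(ii) *At every point where $\tilde\mu<1/2$ we have $|Dy|\ge c_r$. If there is such a point, then $y=1/\mu=|a_j|^{-1/j}$ on the whole interval, for a fixed $j$.*

PROOF. The $s$-length of $J$ is at least $1/3$, because $y\le3|J|$ and $y$ is Lipschitz. For a small $\eta>0$, divide $J$ into possibly infinitely many intervals of $s$-length between $\eta$ and $2\eta$. On each of them $y$ varies by a factor of at most $\mathrm e^{4\eta}$, so its $t$-length is $\ell\asymp\eta y$. The standard interpolation inequality [Adams and Fournier 2003, Chap. 5] states that on an interval of length $\ell$
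$$\sum_{k<r}\ell^k\int|D^kg|\le C\int\bigl(|g|+\ell^r|D^rg|\bigr),$$
with $C$ depending only on $r$. As $y\mu\le1$, we have $\ell^r|D^rg|\le\ell^r|Lg|+C\eta\sum_{k<r}\ell^k|D^kg|$. For small $\eta=\eta(r)$ the last sum is absorbed, first on compact subintervals and then in the limit. Summation gives (5).

Next cut so that $\min(w,1/\mu)$ is given by a single formula and its derivative stays in one of $(-\infty,-2]$, $[-2,2]$, $[2,\infty)$. The infimum (4) over one such interval consists of that formula and of affine pieces with slope $\pm2$. The function $y$ is the minimum of these infima. After further cuts, therefore, either $y=1/\mu=|a_j|^{-1/j}$ or $Dy=\pm2$.

With $u=Dy\in[-2,2]$ we find
$$z_{k+1}=(\tilde D-(k+1)u)z_k,\qquad \tilde L\tilde g=y^{r+1}Lg=z_r+\sum_{j=1}^r y^ja_j\,z_{r-j}.$$
Since $|y^ja_j|\le1$, this gives the system for $z$.

Apply Lemma 2 to $u$ in the coordinate $s$. Apart from intervals of bounded length, we get $|\tilde D^ku|\le c_r$ for $1\le k\le r$, with $c_r$ still at our disposal. Now $z_k=(\tilde D-ku)\cdots(\tilde D-u)\tilde g$. So $Q$ is bounded and triangular with unit diagonal, and
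$$\tilde a_1=ya_1-\tfrac12r(r+1)u,\qquad |\tilde a_j-y^ja_j|\le C\max_{0\le k\le r}|\tilde D^ku|,$$
with $C$ depending only on $r$. This proves (i).

If $u=\pm2$, then $|\tilde a_1|\ge1$. If $y=1/\mu$, then $|y^ja_j|=1$ for some $j$. In that case $|u|\le c_r$ implies $|\tilde a_j|\ge1/2$, once $c_r$ is small enough. This proves (ii). □

### 3.4 Separating the Oscillations

A *wave* is a function $\alpha\,\mathrm e^{i\theta}$, where $\alpha$ is tame (scalar or vector valued) and $\theta$ is real and tame. A *wave approximation* $W$ consists of a cutting of $J$ and, on each interval, a formula
$$Wg=\sum_{j=1}^r\lambda_j(g)\,w_j .$$
Here the $w_j$ are waves that do not depend on $g$, and each $\lambda_j(g)$ is a linear form in the value of $v$ at one point of $J$. We write $|W|g=\sum_j|\lambda_j(g)|\,|w_j|$. Put $N_0=2$ and $N_r=N_{r-1}+r$.

The induction below requires an estimate for all functions $g$, whether or not they solve $Lg=0$.

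THEOREM 6. *Let $L$ be centered with $|a_k|\le B$. Let its coefficients and the coordinate have complexity at most $m$, and let $\varepsilon>0$. Then there are a wave approximation $W$ and piecewise tame functions $H_0,H_1\ge0$ with $\int H_0\le\varepsilon$ and $\int H_1\le C$ such that*
$$|v-Wg|\le H_0V+H_1E,\qquad \int|W|g\le C(V+E)\tag{6}$$
*for all $g\in C^r(J)$ for which $V=\int|v|$ and $E=\int d^{N_r}|Lg|$ are finite. All bounds depend only on $r,m,B,\varepsilon$.*

PROOF. Passing to a subinterval decreases $d$, $V$ and $E$. Hence, if $J$ is cut into $n$ intervals, it suffices to prove the claim on each of them with $\varepsilon/n$. We use induction on $r$. In Steps 1–4 we obtain (6) with the smaller exponent $N=N_{r-1}$ in $E$. Let $p_t(\zeta)=\zeta^r+a_1(t)\zeta^{r-1}+\dots+a_r(t)$.

*Step 1: $J$ has bounded length.* We treat any system $Dv=Mv+e$ with bounded $M$, and take $E=\int|e|$. Gronwall's inequality gives $\sup|v|\le C(V/|J|+E)$. Cut $J$ into $n$ equal parts. On each part let $Wg$ be the value of $v$ at the midpoint, expanded in the standard basis. Then
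$$|v-Wg|\le \frac{C|J|}{n}\sup|v|+E\le \frac CnV+CE,\qquad \int|W|g\le|J|\sup|v|.$$
A large $n$ gives (6).

*Step 2: $p_t$ stays in a small ball around $(\zeta-\lambda)^r$, with $\lambda$ real and nonzero.* After a reflection we have $\lambda<0$. If the ball is small enough, all companion matrices $M$ of polynomials in it satisfy $\operatorname{Re}\langle Mv,v\rangle\le-c\langle v,v\rangle$ for one inner product and one $c>0$. For $t_0<t$ it follows that
$$|v(t)|\le C\mathrm e^{-c(t-t_0)}|v(t_0)|+C\int_{t_0}^t\mathrm e^{-c(t-t_1)}|Lg(t_1)|\,dt_1.$$
As $d(t)\le d(t_1)(1+|t-t_1|)$, the last term is at most $Cd(t)^{-2}E$. Note that $\int d^{-2}\le2$.

If the left end is $-\infty$, let $t_0\to-\infty$ along points where $|v|$ stays bounded. Then $W=0$ and $H_0=0$ will do. If the left end is finite, say $0$, use Step 1 for $t<T$, where $T\ge1$. For $t>T$ choose $t_0\in(0,1)$ with $|v(t_0)|\le V$, and take $W=0$ and $H_0=C\mathrm e^{-ct}$. A large $T$ gives (6).

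*Step 3: $p_t$ stays in a small ball around $p_1p_2$, where $p_1,p_2$ are coprime monic polynomials of degrees $r_1,r_2\ge1$.* Apply Lemma 2 to $a=(a_1,\dots,a_r)$ with $K=r(N+3)$ and a large $T$. The short intervals are covered by Step 1. On a remaining interval put $\rho=T+\operatorname{dist}\ge d$. The constants in the rest of this step do not depend on $T$.

Write $u=O_j$ if $|D^ku|\le C\rho^{-j-k}$ for all derivatives that are used. Each iteration below consumes at most $r$ derivatives, so our choice of $K$ suffices. We have $a=O_0$.

Let $b$ list the coefficients of two monic operators of orders $r_1$ and $r_2$. Their product has the coefficient vector $\Phi(b)+\Psi(b)$. Here $\Phi$ is multiplication of polynomials, and $\Psi$ is a polynomial in $b$ and its derivatives in which every term contains a proper derivative. The Jacobian of $\Phi$ at $(p_1,p_2)$ is the Sylvester matrix, which is invertible. So $\Phi$ has a Nash inverse on a ball around $p_1p_2$. We take the ball containing $p_t$ to be smaller than this one. Define
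$$b^0=\Phi^{-1}(a),\qquad b^{j+1}=\Phi^{-1}(a-\Psi(b^j)).$$
For arguments in $O_0$, the map $\Psi$ takes values in $O_1$ and sends differences in $O_j$ to differences in $O_{j+1}$. The map $\Phi^{-1}$ preserves $O_0$ and differences in $O_j$. Thus for large $T$ the iterates $b^0,\dots,b^N$ are defined, with $b^j=O_0$ and $b^j-b^{j-1}=O_j$. Consequently
$$\Phi(b^N)+\Psi(b^N)-a=\Psi(b^N)-\Psi(b^{N-1})=O_{N+1}.$$
Doing this for both orders of the factors gives
$$L=L_1P_2+R_1=L_2P_1+R_2 .$$
The operators $L_j$ and $P_j$ are monic of order $r_j$, with coefficients in $O_0$ close to those of $p_j$. The $R_j$ have order less than $r$ and coefficients $O(\rho^{-N-1})$.

Choose real tame $\theta_j$ such that $-r_jD\theta_j$ is the imaginary part of the first coefficient of $L_j$. Then $L_j^*=\mathrm e^{-i\theta_j}L_j\mathrm e^{i\theta_j}$ is centered and has bounded tame coefficients. Put
$$g_1=\mathrm e^{-i\theta_1}P_2g,\qquad g_2=\mathrm e^{-i\theta_2}P_1g,\qquad v_j=(g_j,\dots,D^{r_j-1}g_j).$$
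Then $(\mathrm e^{i\theta_1}v_1,\mathrm e^{i\theta_2}v_2)=Sv$ for a tame matrix $S$. Up to a bounded triangular factor with unit diagonal, $S$ is close to the Sylvester matrix of $p_1,p_2$. Hence $S$ and $S^{-1}$ are bounded. Moreover,
$$\int|v_j|\le CV,\qquad \int d^N|L_j^*g_j|=\int d^N|Lg-R_jg|\le E+CV/T.$$

Apply the induction hypothesis to $L_1^*$ and $L_2^*$ with tolerance $\varepsilon'$, and set
$$Wg=S^{-1}(\mathrm e^{i\theta_1}W_1g_1,\ \mathrm e^{i\theta_2}W_2g_2).$$
This uses $r_1+r_2=r$ waves on each interval. It satisfies (6) with
$$H_0=C\sum_j(H_{0,j}+H_{1,j}/T),\qquad H_1=C\sum_jH_{1,j}.$$
Thus $\int H_0\le C\varepsilon'+C(\varepsilon')/T$. Choose first $\varepsilon'$ and then $T$. This is legitimate because the number of intervals in Lemma 2 is bounded independently of $T$.

*Step 4: $\mu\ge\delta$ on $J$, for a fixed $\delta>0$.* The polynomials with $a_1$ real, $|a_k|\le B$ and $\mu\ge\delta$ form a compact set. Each of them has two distinct roots or is $(\zeta-\lambda)^r$ with $\lambda$ real and nonzero. Finitely many balls from Steps 2 and 3 therefore cover this set. By Lemma 1 we can cut $J$ so that $p_t$ stays in one ball. For $r=1$ only Step 2 occurs, which starts the induction.

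*Step 5: the critical case.* After a cut it remains to treat $\mu\le\delta$, where $\delta\le1/4$ is fixed below. By Step 1 we may assume $|J|\ge1$. Apply Lemma 5 with the cap $2d$, so that $1\le y\le2d$. By (5),
$$\int|z|\,ds\le C(V+E).$$
We have $v=\operatorname{diag}(y^{-1},\dots,y^{-r})z$, and this matrix has norm $1/y$. Also $\int(\tilde H/y)\,dt=\int\tilde H\,ds$ and $|\tilde L\tilde g|\,ds=y^r|Lg|\,dt$. Hence an estimate (6) for $z$ or $\tilde v$, with exponent $N'$ and sufficiently small tolerance, yields (6) for $v$ provided that
$$y^r\tilde d^{\,N'}\le Cd^{N_r}.\tag{7}$$

Intervals of bounded $s$-length are handled by Step 1, applied to $z$, with $N'=0$. Cut the others so that $\tilde\mu\ge\delta$ or $\tilde\mu\le\delta$ throughout. If $\tilde\mu\ge\delta$, Step 4 applies with $N'=N_{r-1}$, and (7) holds because $\tilde d\le d$.

If $\tilde\mu\le\delta$, Lemma 5(ii) gives $y=1/\mu\ge1/\delta$ and $c_r\le|Dy|\le2$. Then $y\ge1+c_r\operatorname{dist}$ on this interval. Integrating $1/y$ to the nearest end gives $\tilde d\le C(1+\log d)$. So (7) holds with $N'=N_r$, and it suffices to prove (6) for $\tilde L$. For this we repeat Step 5.

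Let $q$ be the length of a chain that carries the original coefficients and coordinate. Along a sequence of such repetitions, each unit $y_k$ equals $|a_j|^{-1/j}$ for a coefficient of the current operator. Thus $y_0,\dots,y_{q+1}$ arise from the original data by differentiation and Nash operations. They are built on the same chain, and their complexity is bounded in terms of $r$ and $m$ alone.

Take $\delta$ from Lemma 3 with $c=c_r$. An interval that is still critical after $q+2$ repetitions has bounded length, and Step 1 applies. The recursion has bounded depth and bounded branching, which completes the proof. □

COROLLARY 1. *Let $f$ satisfy Condition 1 and let $\varepsilon_0>0$. There are a piecewise tame $H\ge0$ and a function $U$, given after cutting by $U=\sum_{j=1}^r\alpha_j\mathrm e^{i\theta_j}$ with tame $\alpha_j$ and real tame $\theta_j$, such that*
$$|f-U|\le A_fH,\qquad\int H\,dx\le\varepsilon_0,\qquad\int\sum_j|\alpha_j|\,dx\le CA_f .$$
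*The function $H$ depends only on the equation and $\varepsilon_0$. The same holds for the waves, up to constant factors that are linear in the values of $f,\dots,f^{(r-1)}$ at boundedly many points.*

PROOF. Apply Lemma 5 with $t=x$ and the cap $2\operatorname{dist}$. Since $Lf=0$, (5) gives $\int|z|\,ds\le CA_f$. On each resulting interval use Step 1 or Theorem 6, with $E=0$ and a sufficiently small tolerance. Take the first component and divide it by $y$. □

### 3.5 Selecting the Height of the Hat

It remains to bound the peaks of a sum of waves that is nearly nonnegative. We need a stable version of the packing bound of Kolountzakis and Révész [2006]. Integrals over a torus are normalized.

LEMMA 7. *For $r\ge1$ and $0<\varepsilon\le1$ there is a $\kappa=\kappa(r,\varepsilon)$ such that, with*
$$\Gamma(\zeta)=(\lceil r/2\rceil+\varepsilon)|\zeta|+\kappa\operatorname{dist}(\zeta,[0,\infty)),$$
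*every trigonometric polynomial $P$ with at most $r$ terms, on a torus of any dimension $p$, satisfies $\max\operatorname{Re}P\le\int\Gamma(P)$.*

PROOF. Translate so that the maximum is at $0$, and put $\Delta=\int\operatorname{dist}(P,[0,\infty))$. The coefficients satisfy $|c_\omega|\le\int|P|$ and $|c_\omega-\overline{c_{-\omega}}|\le2\Delta$. Delete the terms whose opposite frequency is absent, and let $Q$ be the real part of the rest. Then $|P-Q|\le2r\Delta$, and the negative part of $Q$ has integral at most $(2r+1)\Delta$.

Let $\pm\omega_1,\dots,\pm\omega_n\in\mathbb Z^p$ be the nonzero frequencies of $Q$, with each $\omega_j$ lexicographically positive. Either $c_0=0$ or $2n+1\le r$. In both cases
$$(n+1)|c_0|\le\lceil r/2\rceil\int|P|.\tag{8}$$

Let $F_R$ be the set of sums of at most $R$ of these frequencies, and put $\gamma=\varepsilon/(3r(r+1)^2)$. Since $|F_R|\le(2R+1)^n$, there is an $R\le C(r,\varepsilon)$ with $|F_{R+1}|\le(1+\gamma)|F_R|$. Put $F=F_R$.

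Go through $F$ in increasing order, and select each point unless it equals an earlier selected point plus some $\omega_j$. The selected set $\Lambda$ has density $\rho=|\Lambda|/|F|\ge1/(n+1)$, and no two of its points differ by an $\omega_j$. Let
$$\chi(\theta)=\sum_{k\in F}(1_\Lambda(k)-\rho)\,\mathrm e^{ik\cdot\theta}.$$
The constant term of $|\chi|^2$ is $(\rho-\rho^2)|F|$. A shift by $\pm\omega_j$ moves at most $\gamma|F|$ points out of $F$. So the coefficient of $|\chi|^2$ at $\pm\omega_j$ differs by at most $3\gamma|F|$ from $-2\rho|\Lambda|+\rho^2|F|=-\rho^2|F|$. As $|\chi|\le|F|$, we obtain
$$-(2r+1)|F|^2\Delta\le\int Q|\chi|^2\le|F|\Bigl(\rho\operatorname{Re}c_0-\rho^2Q(0)+3\gamma r\int|P|\Bigr).$$
Solving for $Q(0)$ and using (8) gives $Q(0)\le(\lceil r/2\rceil+\varepsilon)\int|P|+C(r,\varepsilon)\Delta$. Finally, $\operatorname{Re}P(0)\le Q(0)+2r\Delta$. □

LEMMA 8. *Let $\theta=(\theta_1,\dots,\theta_p)$ be real and tame on an interval of length at most $1$. Let $P$ be a trigonometric polynomial of bounded degree with at most $r$ terms, whose coefficients have moduli summing to at most $1$. For every $\gamma>0$ there is a step function $\sigma\ge\operatorname{Re}P(\theta)$ with boundedly many steps and*
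$$\int\sigma\,dt\le\int\Gamma(P(\theta))\,dt+\gamma .$$

PROOF. We use induction on $p$, the case $p=0$ being trivial. The function $\Gamma\circ P$ is bounded and has a bounded Lipschitz constant. Hence one of its Fejér means, of bounded degree $R$, approximates it within $\gamma/4$. Cut so that, for every $k\in\mathbb Z^p$ with $0<\|k\|_\infty\le R$, the function $k\cdot D\theta$ is monotone and its modulus is either at least $M$ or at most $M$ throughout. The number of intervals is bounded independently of $M$.

Suppose that all these moduli are at least $M$ on an interval $K$. Van der Corput's lemma gives $|\int_K\mathrm e^{ik\cdot\theta}dt|\le3/M$ [Stein 1993, Chap. VIII]. With Lemma 7 it follows that
$$\int_K\Gamma(P(\theta))\,dt\ge|K|\,(\max\operatorname{Re}P-\gamma/4)-C/M .$$
Put $\sigma=\max\operatorname{Re}P$ on $K$. For large $M$ the total excess on these intervals is at most $\gamma/2$.

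On every other interval $|k\cdot D\theta|\le M$ for some $k$, which we may take to be primitive. After a change of basis in $\mathbb Z^p$, drawn from a finite list, $k\cdot\theta$ is the last phase. Cut so that it is nearly constant, and replace it by a constant on each piece. This changes $P(\theta)$ uniformly by as little as we wish and leaves a polynomial of the required kind in $p-1$ phases. Apply the induction hypothesis with a small tolerance and add the uniform error to $\sigma$. The total excess on these intervals can again be made at most $\gamma/2$. □

### 3.6 Performance Bounds

THEOREM 9. *For all $r$, $m$ and $\varepsilon>0$ there is a number $C(r,m,\varepsilon)$ such that every $f$ satisfying Condition 1 has a nested hat whose depth and number of pieces are at most $C(r,m,\varepsilon)$, and for which*
$$\frac{A_h}{A_f}\le\Bigl\lceil\frac r2\Bigr\rceil+\varepsilon .$$

PROOF. Let $\varepsilon\le1$ and take $\Gamma$ from Lemma 7. It is positively homogeneous and has Lipschitz constant at most $r+1+\kappa$. Apply Corollary 1 with $\varepsilon_0=\varepsilon/(r+1+\kappa)$. Since $f\ge0$,
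$$\int\Gamma(U)\,dx\le\int\Gamma(f)\,dx+\varepsilon A_f=(\lceil r/2\rceil+2\varepsilon)A_f .$$

Cut so that each $\alpha_j$ vanishes identically or nowhere. Put $w=\sum_j|\alpha_j|$, so that $A_w\le CA_f$. Where $w=0$ set $\sigma=0$. On the other intervals use the coordinate $dt=w\,dx/A_w$, in which their total length is $1$.

The functions $\alpha_j/w$ are tame and bounded. By Lemma 1 we can cut so that they are nearly constant. Replace them by their values at one point of each piece and apply Lemma 8 there. For any prescribed $\gamma>0$, this gives a step function $\sigma\ge\operatorname{Re}U/w$ with $\int\sigma\,dt\le\int\Gamma(U/w)\,dt+\gamma$. Choose $\gamma=\varepsilon/C$. By homogeneity,
$$A:=\int\sigma w\,dx\le\int\Gamma(U)\,dx+\gamma A_w\le(\lceil r/2\rceil+3\varepsilon)A_f .$$

Now $f\le\sigma w+A_fH$. Since $\varepsilon_0\le1/2$, integration gives $A_f\le2A$. Therefore
$$f\le F:=\sigma w+2AH,\qquad A_F\le(1+\varepsilon)A.\tag{9}$$
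The function $F$ is piecewise tame of bounded complexity, and the unknown number $A_f$ is not needed to construct it. Apply Theorem 4 to $F$. Replacing $\varepsilon$ by a suitable fraction of itself completes the proof. □

The constant cannot be lowered, and no fixed depth suffices. Both facts already show up in the class of monotone unbounded densities.

THEOREM 10. (a) *For every $r$ there is an $m$ with the following property. For all $M$ and all $\rho<\lceil r/2\rceil$, there is a decreasing density on $(0,1)$ with a pole at $0$ that satisfies Condition 1 and has no piecewise tame hat of complexity at most $M$ with $A_h\le\rho A_f$. In particular, this applies to nested hats with a fixed depth and number of pieces.*

(b) *For every $n\ge1$ there is a tame decreasing density all of whose nested hats have depth at least $n$.*

PROOF. (a) Let $n=\lceil r/2\rceil-1$. The Fejér kernel $K(\theta)=\sum_{|j|\le n}(1-\frac{|j|}{n+1})\mathrm e^{ij\theta}$ is nonnegative, has mean $1$, and satisfies $K(0)=n+1$. For $\delta>0$ and $0<a<1/2$ put
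$$f(x)=x^{a-1}\bigl(\delta+K(\omega\log x)\bigr).$$
Fix $\omega>0$ with $\omega\max|K'|<\delta/2$. Then $f$ is decreasing and unbounded. As a combination of the powers $x^{a-1+ij\omega}$, it solves a real Euler equation of order $2n+1\le r$. Termwise integration shows that $aA_f\to1+\delta$ as $a\to0$.

Let $h$ be a hat of complexity at most $M$. Apart from its exceptional points, the set where $x^{1-a}h(x)<n+1+\delta$ consists of at most $C(M)$ intervals, by Lemma 1. None of them contains a point with $\omega\log x\in2\pi\mathbb Z$. So each has measure at most $2\pi a/\omega$ with respect to $ax^{a-1}dx$. Hence
$$aA_h\ge(n+1+\delta)\bigl(1-2\pi aC(M)/\omega\bigr).$$
Choose first $\delta$ and then $a$ small.

(b) Let $\ell_0=1/x$ and $\ell_{k+1}=\log\ell_k$. On a small interval to the right of $0$ take
$$f=(1/\ell_n)'=\frac1{x\,\ell_1\cdots\ell_{n-1}\ell_n^2}.$$
By induction on (1), a nested coordinate $\tau$ of depth $k$ satisfies either $1/\tau=O(1/\ell_k)$ or $\tau-\tau(0+)=O(1/\ell_k)$ as $x\to0$. In both cases an integrable piece (2) has area $O(1/\ell_k)$ on $(0,x)$. The area below $f$ on $(0,x)$ is $1/\ell_n$, so $k\ge n$. □

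## 4. IMPLEMENTATION AND EXAMPLES

### 4.1 The Algorithm

The proofs are constructive and lead to the following method.

**Algorithm 1** NTDR

**Require:** A density $f$ satisfying Condition 1, its equation, a tolerance $\varepsilon$.
**Ensure:** A random variate $X$ with density $f/A_f$.

Setup:

1. From the equation, compute the waves, the evaluation points and $H$ (Corollary 1).
2. Evaluate $f,\dots,f^{(r-1)}$ at these points and form $F$ as in (9).
3. Apply Theorem 4 to $F$. For each piece store $\alpha$, $\beta$, the shifts $c_k$, the signs of $\tau_k-c_k$, the range of $\tau_n$ and the area.

Generator:

4. Choose a piece with probability proportional to its area.
5. If $\beta=0$, generate $\tau_n$ uniformly on its range. Otherwise generate $1/(\alpha+\beta\tau_n)$ uniformly on its range and solve for $\tau_n$.
6. For $k=n-1,\dots,0$ set $\tau_k\leftarrow c_k\pm\exp(\tau_{k+1})$, using the stored sign. Set $X\leftarrow\tau_0$.
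7. Generate $Y$ uniformly between $0$ and $\exp(-\tau_1-\dots-\tau_n)/(\alpha+\beta\tau_n)^2$.
8. Return $X$ if $Y\le f(X)$. Otherwise go to Step 4.

If $f$ is itself given as a tame function, Steps 1 and 2 can be skipped and $F=f$.

Each trial takes three uniform variates, one evaluation of $f$ and boundedly many elementary operations. Apart from the evaluations in Step 2, the setup consists of boundedly many operations of two kinds. The first kind is a semialgebraic operation on numbers already computed. The second is finding a value, a one-sided limit or the zeros of a tame function of bounded complexity. This includes quadratures, but never of an integrand with an unbounded number of oscillations.

### 4.2 Examples

Condition 1 is easiest to check with a system. Suppose that $f=b_0v$ and $v'=Mv$, where $M$ is a real tame $r\times r$ matrix and $b_0$ is a real tame row vector. Then $f^{(k)}=b_kv$ with $b_{k+1}=b_k'+b_kM$. Let $k\le r$ be minimal such that $b_0,\dots,b_k$ are linearly dependent everywhere. The Gram determinant of $b_0,\dots,b_{k-1}$ has boundedly many zeros, and between them Cramer's rule gives a tame equation of order $k$.

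Direct sums and tensor products of systems now show that sums and products of admissible functions are admissible. The following bounds hold with hats of bounded size, for all parameter values that give a density and for every truncation to an interval.

—*Tame densities:* $1+\varepsilon$. This covers the Gamma, Beta, Planck, generalized inverse Gaussian and Pearson IV families. It also covers their order statistics for all sample sizes, their mixtures with a fixed number of components, and the pole $1/(x\log^2x)$.

—*Order two:* $1+\varepsilon$. This covers nonnegative products of a tame function with a Bessel or Gauss hypergeometric function of a tame argument. Examples are the noncentral $\chi^2$, variance-gamma and generalized hyperbolic densities.

—*Order three:* $2+\varepsilon$. If $\psi$ solves a tame equation of order two, then $(\psi^2,\psi\psi',\psi'^2)$ solves a tame system. This covers squared Hermite, Laguerre, Jacobi, Bessel and Airy functions with tame weights. The degree enters the equation only as a real parameter. By the Christoffel–Darboux formula, the density of a random eigenvalue of the Gaussian unitary ensemble is covered as well, for every matrix size.

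—*Sums of $k$ independent Gamma variates with arbitrary shapes and scales:* $\lceil k/2\rceil+\varepsilon$. The Laplace transform satisfies $P\hat f'+Q\hat f=0$ with $\deg P=k>\deg Q$. Hence $P(D)(xf)=Q(D)f$ for $x>0$, where $D=d/dx$.

### 4.3 Limitations

The results assume exact real arithmetic. Root searches, limits and quadratures in the setup are counted as single operations, and no bound on their bit complexity is claimed. The cost of evaluating $f$ is not included. We have not estimated $C(r,m,\varepsilon)$, and the proof would give very large values. The algorithm has not been implemented. In floating point arithmetic, the underflow near heavy poles observed by Hörmann et al. [2007] would remain.

## 5. CONCLUSIONS

For densities that solve a linear differential equation with tame coefficients, a uniformly bounded rejection constant requires neither a shape condition nor inequalities special to the family. The critical local concavity $-1$ is overcome by a change of coordinate, and the size of the formulas limits how often this is needed. Poles, tails and turning points then cost only a bounded number of pieces. Only oscillation limits the rejection constant of a tame hat of bounded size, and for order $r$ this limit is exactly $\lceil r/2\rceil$. Practical bounds on the number of pieces remain to be found.
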